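# Smoothed Linear Programming is P-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

The perceptron algorithm has polynomial smoothed complexity because a randomly perturbed linear program is usually either infeasible or has a solution with inverse-polynomial "wiggle room" [2]. The classical proofs that linear programming is P-complete give no such guarantee. We show that linear programming remains P-complete, under deterministic logarithmic-space reductions, when inverse-polynomial wiggle room is promised. The hardness survives Gaussian noise comparable in size to the data. Consequently, unless P = NC, no parallel algorithm with polynomial work finds a separating hyperplane of margin $\nu$ in time polylogarithmic in the input size and $1/\nu$. The proof uses a fingerprint, built from algebraic differential equations, whose collision bound can be certified by a linear program of polynomial size.

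## 1 Introduction

Blum and Dunagan [2] showed that a linear program becomes well conditioned when it is perturbed as in the smoothed model of Spielman and Teng [1]. They rewrite a program with $m$ constraints in $d$ dimensions as a system $a_i^Tw>0$, and measure a solution by its *wiggle room* $\min_i a_i^Tw/(|a_i||w|)$. After a Gaussian perturbation of variance $\sigma^2$, with probability $1-\delta$ the system either is infeasible or has a solution of wiggle room

$$\nu=\Omega\left(\frac{\sigma\delta}{m\,d^{1.5}\log(m/\delta)}\right).$$

In the second case the perceptron algorithm finds a solution within $1/\nu^2$ iterations [3].

One may suspect that a problem solved by so simple an algorithm has lost the power of general linear programming. That power is expressed by P-completeness [4, 5]: a linear program can simulate any circuit. The usual simulation is very fragile. Suppose two wires at each level both carry the AND of the two wires before them. The relaxation $y_{t+1}\ge y_t+y'_t-1$ allows $y_t=y'_t=1-2^{t-T}$, so an error of $2^{-T}$ in the input reverses the output at level $T$.

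In this paper we give a simulation of polynomial size in which errors add up instead of doubling.

**Theorem 1.1. (P-Completeness with Wiggle Room)** *There are a constant $K$ and a deterministic logarithmic-space algorithm which, given a Boolean circuit with $s\ge2$ gates together with its input, outputs rational vectors $a_1,\dots,a_m$ of length at most $1$ such that*

*(i) if the circuit outputs 1, some unit vector $w$ has $a_i^Tw\ge s^{-K}$ for all $i$;*

*(ii) if the circuit outputs 0, no vector $w$ has $a_i^Tw>0$ for all $i$.*

**Theorem 1.2. (Smoothed P-Completeness)** *There is a deterministic logarithmic-space algorithm which, given such a circuit, outputs a linear program $L$ in some dimension $d$ with the following property. Let $\tilde L$ be its Gaussian perturbation of any variance $\sigma^2\le 1/(2d)$. With probability at least $1-2^{-s}$, the program $\tilde L$ is feasible and bounded if the circuit outputs 1, and infeasible if the circuit outputs 0.*

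Thus the problem that the perceptron algorithm solves in polynomial time is as hard as any problem in P. An algorithm for it with polynomial work and parallel time $\mathrm{polylog}(md/\nu)$ would give P = NC. One with parallel time $(md/\nu)^{o(1)}$ would give all of P subpolynomial parallel time. Theorem 1.2 yields the same conclusions, with randomization, for smoothed programs, even at the largest noise level allowed in [2].

Approximating the optimum of a linear program is known to be P-complete [6, 7], and so is solving a packing program exactly [8]. Those reductions come with no polynomial bound on the condition number. For large margins, Long and Servedio [9] asked whether a polylogarithmic dependence on $1/\nu$ is possible, and achieved a nearly linear one. Later parallel methods [10, 11] still take time polynomial in $1/\nu$. Lower bounds for these and related problems are known when the input is seen only through an oracle [9, 12, 13].

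The closest earlier work we know is that of Kalai, Raz and Regev [14]. Using no-signaling proofs, they show that approximate optimization over a fixed polytope is hard for P under *polylogarithmic-space* reductions. Feige and Kilian [15] proved a result in the same spirit for exponentially large games. Such techniques lead to instances of quasi-polynomial size, from which neither P = NC nor a polynomial lower bound on parallel time can be deduced. Our contribution is a reduction of polynomial size. The polynomial has a very large degree, which we have not tried to reduce.

The idea of the proof is as follows. The unknown of our linear program imitates a probability distribution on the values of the gates. For a true distribution, the output is wrong with probability at most the expected number of violated gates, as one sees by looking at the first wrong gate. The event that the first $i$ gates are right involves too many bits for a small program, so we replace it by the event that a short fingerprint of them is right. This use of fingerprints comes from interactive proofs [15, 16].

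The fingerprint needs a seed of $O(\log s)$ bits and a polynomially small collision probability. Moreover, the bound on that probability must have a proof in which each step examines only $O(\log s)$ bits of the data. Evaluating the multilinear extension at a random point has such a proof, but takes about $\log^2s$ bits of seed. We instead read the data as the coefficients of a differential equation, and substitute a random polynomial into it.

Section 2 fixes the model. Section 3 defines the proofs that a small linear program can check, and section 4 turns them into perceptron instances. Section 5 contains the algebra, and section 6 proves both theorems. Section 7 draws further consequences. Routine verifications are left to the appendices.

## 2 The Model

As in [1, 2], a linear program $L$ has the form

$$\max\ c^Tx\quad\text{s.t.}\quad a_i^Tx\le b_i\quad(1\le i\le m),$$

where $x\in\mathbb R^d$, $|a_i|\le1$ and $b_i\in\{\pm1\}$. Its perturbation $\tilde L$ has $a_i+\sigma g_i$ in place of $a_i$, for independent standard Gaussian vectors $g_i$. It is *bounded* if the objective is bounded above on the feasible set.

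A circuit has gates $1,\dots,s$. Each gate is either a constant 0 or 1 (an input bit) or the NAND of two earlier gates. Gate $s$ is the output. Deciding whether the output is 1 is P-complete [5]. By adding unused gates we may assume that $s$ exceeds any fixed constant.

Throughout, $p\ge3$ is a prime and $F$ is the field with $p$ elements. We write $[A]$ for the indicator of a statement $A$. For $y\in F^s$, a constant gate $i$ is *violated* if $y_i$ differs from the constant. A NAND gate $i$ with inputs $i',i''$ is violated if $y_i\ne1-y_{i'}y_{i''}$. Put

$$\mathrm{viol}(y)=[y_s\neq1]+\sum_{i=1}^s[\text{gate } i \text{ is violated}].$$

Let $y^*\in\{0,1\}^s$ be the true values of the gates. If the circuit outputs 1, then $\mathrm{viol}(y^*)=0$. Otherwise $\mathrm{viol}(y)\ge1$ for every $y$.

## 3 Local Proofs

Fix an integer $\kappa\ge3$. A *view* of $F^N$ is a list $V$ of at most $\kappa$ linear forms. A function $F^N\to\mathbb R$ is *seen by* $V$ if its value at $x$ depends only on $Vx$. Our final parameters will have $p^\kappa=s^{O(1)}$, so that a view holds $O(\log s)$ bits.

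**Definition of Local Proof.** Given a family of views, we write $\Phi\preceq\Psi$ if $\Psi-\Phi$ is a finite sum of nonnegative functions, each seen by some view in the family.

This is the proof system of Sherali and Adams [17], with linear forms in place of variables. We use three immediate rules.

1. If $\Phi\le\Psi$ pointwise and one view in the family sees both sides, then $\Phi\preceq\Psi$.
2. Relations $\preceq$ may be added, chained and multiplied by nonnegative constants.
3. If $\Phi\preceq\Psi$ using views $V$, then $\Phi(Ax+b)\preceq\Psi(Ax+b)$ using the views $VA$.

The views in rule 3 do not depend on $b$. This will let us write down the views of a proof about $y-y^*$ without knowing $y^*$.

**Fact 3.1. (Union Bound)** *Let $\varphi\ge0$ be seen by $W$. Let $Vx=\sum_{j=1}^q\lambda_j(x)v_j$, where the $\lambda_j$ are linear forms and the $v_j$ are fixed vectors. If $W$ and $V$ together have fewer than $\kappa$ forms, then, using $q$ views,*

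$$\varphi\,[Vx\ne0]\ \preceq\ \sum_{j=1}^q\varphi\,[\lambda_j(x)\ne0].$$

*Proof.* Let $V_jx$ be the sum of the first $j$ terms. The inequality

$$\varphi[V_jx\ne0]\le\varphi[V_{j-1}x\ne0]+\varphi[\lambda_j(x)\ne0]$$

holds pointwise and is seen by $(W,V_{j-1},\lambda_j)$. Sum over $j$. ∎

## 4 Transforming the Circuit

Let $\mathcal V$ be a family of views of $F^s$ that includes every triple of coordinates, and put $M=|\mathcal V|p^\kappa$. Let $\Lambda$ be the set of nonzero linear forms that lie in the span of some view and have first nonzero coefficient 1. Consider the functions

$$1\qquad\text{and}\qquad[\lambda(y)=b]\quad(\lambda\in\Lambda,\ b\in F\setminus\{0\}).\tag{4.1}$$

There are at most $M$ of them. The next fact is proved in appendix A.

**Fact 4.1. (Coordinates)** *The functions (4.1) are linearly independent. Each function $[Vy=v]$ with $V\in\mathcal V$ is an explicit rational combination of them, with coefficients whose absolute values sum to at most $2p$.*

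For $\Phi$ in the span of (4.1), let $a(\Phi)$ be its coefficient vector divided by $3p^4(s+1)$. Our perceptron instance is

$$a\big([Vy=v]\big)^Tw>0\qquad\text{for all } V\in\mathcal V\text{ and all } v \text{ in the image of } V,\tag{4.2}$$

$$a\big(\tfrac12-\mathrm{viol}\big)^Tw>0.\tag{4.3}$$

The function viol is a sum of at most $(s+1)p^3$ indicators $[Vy=v]$. Hence all these vectors have length at most 1.

**Lemma 4.1. (From Local Proofs to Wiggle Room)** *If the circuit outputs 1, some unit vector makes every left-hand side of (4.2, 4.3) at least*

$$\frac1{12(s+1)^2p^{\kappa+4}\sqrt M}.$$

*If $\frac12\preceq\mathrm{viol}$ using $\mathcal V$, then (4.2, 4.3) has no solution.*

*Proof.* Suppose the output is 1, and let $\epsilon=1/(4(s+1))$. Draw $y$ uniformly from $F^s$ with probability $\epsilon$, and otherwise set $y=y^*$. Let $w$ list the expectations of the functions (4.1). Then $1\le|w|\le\sqrt M$, and $a(\Phi)^Tw=\mathbf E\,\Phi/(3p^4(s+1))$. Each indicator in (4.2) has expectation at least $\epsilon p^{-\kappa}$, and $\frac12-\mathrm{viol}$ has expectation at least $\frac14$. Normalizing $w$ gives the first claim.

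For the second claim, a nonnegative function seen by $V$ is a nonnegative combination of the indicators in (4.2). So $\mathrm{viol}-\frac12$ is such a combination, and (4.2) implies $a(\mathrm{viol}-\frac12)^Tw\ge0$. This contradicts (4.3). ∎

It remains to find polynomially many views that prove $\frac12\preceq\mathrm{viol}$ whenever the output is 0.

## 5 Algebraic Arguments

For $g\in F[Y_0,\dots,Y_{r-1}]$ and $R\in F[z]$, write

$$g[R]=g\big(R,R',\dots,R^{(r-1)}\big)\in F[z],$$

with ordinary formal derivatives. Note that $g[R]$ is linear in the coefficients of $g$.

In large characteristic, a nontrivial equation $g[R]=0$ has few solutions of low degree, because they can be recovered one Taylor coefficient at a time. Kopparty [18] used this to list-decode multiplicity codes, and Kalev and Ta-Shma [19] used it to construct expanders. That counting idea is theirs. We need a version that can be carried out as a local proof, and we base it on the indicial polynomial from the classical method of Frobenius.

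Fix $\zeta\in F$ and put $t=z-\zeta$. For $0\le b\le j<r$, let $c_{j,b}$ be the coefficient of $t^b$ in $(\partial g/\partial Y_j)[R]$. For $0\le\delta<r$, define

$$P_\delta(X)=\sum_{j=\delta}^{r-1}c_{j,j-\delta}\;X(X-1)\cdots(X-j+1).$$

The falling factorials are monic of distinct degrees. So $P_\delta$ is the zero polynomial exactly when all $c_{j,b}$ with $j-b=\delta$ vanish. Otherwise it has fewer than $r$ roots.

**Lemma 5.1. (Changing One Coefficient)** *Let $u\ge2r$ be an integer and let $\tau\in F$. Replacing $R$ by $R+\tau t^u$ leaves every $c_{j,b}$ unchanged, and*

$$g[R+\tau t^u]\equiv g[R]+\tau\sum_{\delta=0}^{r-1}P_\delta(u)\,t^{u-\delta}\pmod{t^{u+1}}.$$

*Proof.* The derivative $R^{(j)}$ changes by $\tau\,u(u-1)\cdots(u-j+1)\,t^{u-j}$. This is a multiple of $t^{u-r+1}$, and hence of $t^r$. Since $b<r$, the first claim follows.

Now expand $g$ in these increments. Terms of degree two or more are multiples of $t^{2(u-r+1)}$, and $2(u-r+1)>u$. In the linear part, the coefficient of $t^b$ in $(\partial g/\partial Y_j)[R]$ contributes to $t^{u-j+b}$. It survives modulo $t^{u+1}$ only when $b\le j$. Grouping by $\delta=j-b$ gives the formula. ∎

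To see how this will be used, let $\delta$ be largest with $P_\delta\neq0$. For all but $r-1$ values of $u$ modulo $p$, the coefficient of $t^u$ in $R$ controls the coefficient of $t^{u-\delta}$ in $g[R]$ and disturbs no earlier one. Each such $u$ cuts the chance that $g[R]=0$ by a factor $p$.

## 6 Proof of the Main Theorems

A *fingerprint of length $N$ and error $\eta$* is a finite family of linear maps $H_\rho:F^N\to F^k$, together with a family of views, such that for every position $i$

$$\mathbf E_\rho\,[H_\rho x=0]\,[x_i\ne0]\ \preceq\ \eta.\tag{6.1}$$

The seed $\rho$ is uniform. The *size* of the fingerprint is the number of seeds plus the number of views. The identity map is a fingerprint of length $k$ and error 0.

Two lemmas lead to theorem 1.1. The first builds long fingerprints from short ones, and the second applies a fingerprint to a circuit.

**Lemma 6.1. (Lengthening a Fingerprint)** *Let $h,r,\ell$ be positive integers with $\ell\ge3r$, $p>h\ell$ and $\kappa\ge2k+2\ell$. Suppose there is a fingerprint of length $N\ge\max(h\ell,r^2)$, error $\eta$ and size $S$. Then for every $N'\le\binom{h+r-1}{h}$ there is a fingerprint of length $N'$, with the same $k$, of error*

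$$4h^3\ell^5\big(\eta+p^{3r-\ell}\big)$$

*and of size at most $N'Sp^\ell(h\ell)^{O(1)}$.*

*Proof.* Assign to the $N'$ positions distinct monomials of degree exactly $h$ in $Y_0,\dots,Y_{r-1}$. Let $f$ be the polynomial in which the $i$th monomial has coefficient $x_i$. A new seed is a pair $(R,\rho)$, where $R\in F[z]$ has degree less than $\ell$, and

$$H'_{R,\rho}\,x=H_\rho\big(f[R]\big).$$

Here a polynomial of degree less than $h\ell$ is identified with its list of coefficients, and lists are padded with zeros to length $N$.

Below, $\mathbf E$ is the average over $(R,\rho)$. For a list $U$ of linear forms in $x$, put $Z(U)=[H_\rho U=0]$. Our lists may depend on $R$, but never on $\rho$. So if $\lambda$ is an entry of $U$, then (6.1) and rule 3 give

$$\mathbf E\;Z(U)\,[\lambda\ne0]\preceq\eta.\tag{6.2}$$

Fix a position $i$. We must bound $\mathbf E\,Z(f[R])[x_i\ne0]$.

*Step 1: passing to an equation with a nonvanishing derivative.* Let $Y_{j_1}\cdots Y_{j_h}$ be the $i$th monomial. Put $g_0=f$ and $g_e=\partial g_{e-1}/\partial Y_{j_e}$. Since $f$ is homogeneous and $p>h$, the polynomial $g_h$ is a nonzero constant multiple of $x_i$. Write $Z_e=Z(g_e[R])$. The inequality

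$$Z_e[x_i\ne0]\le Z_e(1-Z_{e+1})+Z_{e+1}[x_i\ne0]$$

is seen by $2k+1$ forms. By Lagrange interpolation, $H_\rho(g_{e+1}[R])$ is a linear function of the values of $g_{e+1}[R]$ at $\zeta=0,\dots,h\ell-1$. We may therefore apply fact 3.1 to $Z_e(1-Z_{e+1})$. Summing over $e$, and using (6.2) for $Z_h[x_i\neq0]$, gives

$$\mathbf E\,Z_0[x_i\ne0]\ \preceq\ \eta+\sum_{e=0}^{h-1}\sum_{\zeta=0}^{h\ell-1}\mathbf E\;Z_e\,\big[g_{e+1}[R](\zeta)\ne0\big].\tag{6.3}$$

From now on fix $e$ and $\zeta$, put $g=g_e$, and use the notation of section 5. Each $c_{j,b}$ is a linear form in $x$. The value $g_{e+1}[R](\zeta)$ is $c_{j,0}$ for $j=j_{e+1}$.

*Step 2: locating the last nonzero $P_\delta$.* For $0\le\delta\le r$, let $T_\delta$ be the list $(c_{j',b})_{0\le b\le j'<r}$ with the entries having $j'-b<\delta$ replaced by zero. Then $c_{j,0}$ is an entry of $T_0$, and $T_r=0$. If $P_\delta=0$, then $T_\delta=T_{\delta+1}$. Hence, pointwise,

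$$Z_e[c_{j,0}\ne0]\le Z(T_0)[c_{j,0}\ne0]+Z_e\big(Z(T_r)-Z(T_0)\big),$$

$$Z_e\big(Z(T_{\delta+1})-Z(T_\delta)\big)\le Z_e\,Z(T_{\delta+1})[P_\delta\ne0].$$

Each inequality is seen by at most $2k+r$ forms. Telescoping and using (6.2),

$$\mathbf E\,Z_e[c_{j,0}\ne0]\ \preceq\ \eta+\sum_{\delta=0}^{r-1}\mathbf E\;Z_e\,Z(T_{\delta+1})[P_\delta\ne0].\tag{6.4}$$

*Step 3: replacing $Z_e$ by Taylor coefficients.* Fix $\delta$. For $2r\le u\le\ell$, let $G_u(R)$ list the coefficients of $t^0,\dots,t^{u-\delta-1}$ in $g[R]$. The inequality

$$Z_e\,Z(T_{\delta+1})[P_\delta\ne0]\le Z_e[G_\ell(R)\ne0]+Z(T_{\delta+1})[P_\delta\ne0][G_\ell(R)=0]$$

is seen by at most $2k+r+\ell$ forms. The list $G_\ell(R)$ is a linear function of the $h\ell$ entries of $g[R]$. So fact 3.1 and (6.2) give

$$\mathbf E\,Z_e\,Z(T_{\delta+1})[P_\delta\ne0]\ \preceq\ h\ell\eta+\mathbf E\,Z(T_{\delta+1})[P_\delta\ne0][G_\ell(R)=0].\tag{6.5}$$

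*Step 4: counting one coefficient at a time.* Let $J_u$ be the list $(P_{\delta'}(u))_{\delta<\delta'<r}$. For each nonzero $Q\in F[X]$ of degree less than $r$, define the following functions of $x$:

$$\varphi_Q=Z(T_{\delta+1})[P_\delta=Q],\qquad \alpha_{Q,u}=\mathbf E\,\varphi_Q[G_u(R)=0],\qquad\beta_{Q,u}=\mathbf E\,\varphi_Q[J_u\ne0].$$

Let $2r\le u<\ell$. Since $G_u$ is part of $G_{u+1}$, we have $\alpha_{Q,u+1}\preceq\alpha_{Q,u}$. We claim that

$$\alpha_{Q,u+1}\ \preceq\ \tfrac1p\,\alpha_{Q,u}+\beta_{Q,u}\qquad\text{whenever }Q(u)\ne0.\tag{6.6}$$

Partition the polynomials of degree less than $\ell$ into lines $\{R_\tau=R+\tau t^u:\tau\in F\}$. Fix a line and a seed $\rho$. By lemma 5.1, $\varphi_Q$ and $J_u$ are the same all along the line. Consider the inequality

$$\varphi_Q\,\mathbf E_\tau[G_{u+1}(R_\tau)=0]\ \le\ \tfrac1p\,\varphi_Q\,\mathbf E_\tau[G_u(R_\tau)=0]+\varphi_Q[J_u\ne0].\tag{6.7}$$

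It is trivial unless $\varphi_Q=1$ and $J_u=0$. In that case lemma 5.1 shows that $G_u(R_\tau)$ does not depend on $\tau$. It also shows that the one further entry of $G_{u+1}(R_\tau)$ is an affine function of $\tau$ with slope $Q(u)\neq0$. That entry vanishes for exactly one $\tau$, so (6.7) holds.

Although (6.7) mentions $p$ different seeds, lemma 5.1 shows that all of it is seen by the single view

$$\big(H_\rho T_{\delta+1},\ P_\delta,\ J_u,\ G_{u+1}(R)\big).$$

This view has at most $k+2r+\ell$ forms and does not depend on $Q$. Averaging (6.7) over lines and seeds proves (6.6).

The integers $2r\le u<\ell$ are distinct modulo $p$, so at least $\ell-3r$ of them are not roots of $Q$. Iterating gives

$$\alpha_{Q,\ell}\preceq p^{3r-\ell}\alpha_{Q,2r}+\sum_{u=2r}^{\ell-1}\beta_{Q,u}.$$

We sum this over $Q$. The events $P_\delta=Q$ are disjoint, so $\sum_Q\alpha_{Q,2r}\preceq1$. The list $J_u$ is a linear function of the at most $r^2$ entries of $T_{\delta+1}$, so fact 3.1 and (6.2) give $\sum_Q\beta_{Q,u}\preceq r^2\eta$. Thus

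$$\mathbf E\,Z(T_{\delta+1})[P_\delta\ne0][G_\ell(R)=0]\ \preceq\ p^{3r-\ell}+\ell r^2\eta.\tag{6.8}$$

Combining (6.3), (6.4), (6.5) and (6.8), the new error is at most

$$\eta+h^2\ell\Big(\eta+r\big(h\ell\eta+p^{3r-\ell}+\ell r^2\eta\big)\Big)\ \le\ 4h^3\ell^5\big(\eta+p^{3r-\ell}\big).$$

Every view introduced above has at most $2k+2\ell\le\kappa$ forms. Each is specified by $i$, $R$, $\rho$ and a constant number of indices with $(h\ell)^{O(1)}$ possible values. The views inherited through (6.2) are specified in the same way, with an old view in place of $\rho$. This proves the size bound. ∎

**Lemma 6.2. (Following the Circuit)** *Suppose $\kappa\ge k+3$ and there is a fingerprint of length $s$, error $\eta$ and size $S$. Then there is a family of $O(s^3S)$ views, including every triple of coordinates, such that for every circuit with $s$ gates and output 0,*

$$1-(2s+1)\eta\ \preceq\ \mathrm{viol}.$$

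*Proof.* Write $y^{(i)}$ for $y$ with all coordinates after the $i$th set to zero. The family consists of

- all triples of coordinates;
- all lists $(H_\rho y^{(i-1)},y_i,y_{i'},y_{i''})$;
- the views of the fingerprint applied to each $y^{(i)}$.

It does not depend on the circuit.

Let $x=y-y^*$ and $Z_i=[H_\rho x^{(i)}=0]$, so that $Z_0=1$. Suppose gate $i$ has inputs $i',i''$. If it is not violated and $x_{i'}=x_{i''}=0$, then $x_i=0$, and so $Z_i=Z_{i-1}$. Therefore

$$Z_{i-1}\le Z_i+[\text{gate } i\text{ is violated}]+Z_{i-1}[x_{i'}\ne0]+Z_{i-1}[x_{i''}\ne0].$$

For a constant gate the same holds without the last two terms. Since $y_s^*=0$, we also have

$$Z_s\le[y_s\ne1]+Z_s[x_s\ne0].$$

Each of these inequalities is seen by one view of the family. Add them and average over $\rho$. Besides viol, at most $2s+1$ terms remain on the right. Each has the form $\mathbf E_\rho Z_j[x_{j'}\ne0]$ with $j'\le j$, and so is $\preceq\eta$ by (6.1) and rule 3. ∎

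*Proof. (of Theorem 1.1)* Let $n=\lceil\log_2s\rceil$. Let $r_0$ be the least integer with $n^{r_0-1}\ge s$, so that $r_0=\Theta(n/\log n)$. Let $p$ be the least prime above $n^4$, and set

$$\ell=4r_0,\qquad k=7\ell,\qquad\kappa=16\ell.$$

Then $s^4\le p^{r_0}\le2^{r_0}(n^2s)^4$. In particular $p^\ell$ and $p^\kappa$ are $s^{O(1)}$. Since $s$ is large, $\ell\le n$.

We start from the identity fingerprint of length $k$ and apply lemma 6.1 twice. The two stages are analogous to the composition of probabilistically checkable proofs [20].

First take $h=7$ and $r=\lfloor\sqrt{r_0}\rfloor$. The hypotheses hold because $\max(h\ell,r^2)=k$. As $r=n^{1/2-o(1)}$, we have $\binom{r+6}{7}\ge n^3$. We obtain a fingerprint of length $n^3$, error $n^{O(1)}s^{-4}$ and size $s^{O(1)}$.

Next take $h=n^2$ and $r=r_0$. The hypotheses hold because $\max(h\ell,r^2)\le n^3<p$. There are at least $s$ monomials of degree $h$: for position $i$, take the base-$n$ digits of $i-1$ as the exponents of $Y_1,\dots,Y_{r-1}$, and let $Y_0$ make up the degree. We obtain a fingerprint of length $s$, error $n^{O(1)}s^{-4}\le s^{-3}$ and size $s^{O(1)}$.

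Lemma 6.2 now supplies a family $\mathcal V$ of $s^{O(1)}$ views with

$$1-1/s\ \preceq\ \mathrm{viol}\tag{6.9}$$

for every circuit of output 0. We output the system (4.2, 4.3) for this family. Since $M=s^{O(1)}$, lemma 4.1 gives (i) and (ii). Appendix B checks that the system can be written in logarithmic space. ∎

*Proof. (of Theorem 1.2)* Take the vectors of theorem 1.1, with $K$ an integer, and put $\nu=s^{-K}$. Append $4s^2/\nu^2$ zero coordinates to each, and let $d$ be the resulting dimension. The program $L$ maximizes $-a_1^Tx$ subject to $4d+1$ copies of each constraint $-a_i^Tx\le-1$.

Wendel's theorem [21] states that the convex hull of $q$ independent standard Gaussian vectors in $\mathbb R^d$ misses the origin with probability $2^{-(q-1)}\sum_{j<d}\binom{q-1}{j}$. For $q=4d+1$ this is at most $e^{-d/2}$, by Hoeffding's inequality. So except with probability $me^{-d/2}$, every original constraint is a convex combination of its perturbed copies. In that event $\tilde L$ is bounded, and it is infeasible if the circuit outputs 0.

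If the circuit outputs 1, take $w$ from theorem 1.1 and let $x=2w/\nu$. Then $-a_i^Tx\le-2$ for every $i$. The noise in each perturbed constraint at $x$ is Gaussian with variance at most $2/(d\nu^2)$. It exceeds 1 with probability at most $e^{-d\nu^2/4}\le e^{-s^2}$. Since $m$ and $d$ are $s^{O(1)}$, the total failure probability is at most

$$me^{-d/2}+m(4d+1)e^{-s^2}\le2^{-s}.\qquad∎$$

## 7 Discussion

Many problems are solved by iterative methods in time polynomial in $1/\epsilon$, where $\epsilon$ is an accuracy or regularization parameter. For several of them, theorem 1.1 shows that no parallel algorithm with polynomial work has time polylogarithmic in the input size and $1/\epsilon$, unless P = NC. The short reductions are in appendix C.

**Corollary 7.1. (Other Problems)** *With $1/\epsilon$ given in unary, each of the following is P-hard under logarithmic-space reductions:*

*(a) approximating, within $\epsilon$, the value of a zero-sum game with payoffs in $[-1,1]$;*

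*(b) approximating the optimum of a packing linear program within a factor $1+\epsilon$;*

*(c) approximating, within $1/5$, the minimum of $\sum_i\ln(1+e^{-a_i^Tw})+\epsilon|w|^2$, where $|a_i|\le1$.*

Part (b) complements the parallel approximation scheme of Luby and Nisan [22]. The objective in (c) is smooth and strongly convex with polynomial condition number, so the hardness is not caused by the corners of a polytope.

The theorem also bears on two earlier questions. Dunagan, Spielman and Teng [23] asked whether interior-point methods can need polynomially many iterations on well-conditioned programs. If any problem in P needs polynomial parallel time when the work is polynomial, the answer is yes for every method whose iterations can be carried out in NC. Otherwise we could run the method for its allotted time on our instance and check its answer.

Long and Servedio [9] asked for a learner of large-margin halfspaces that uses polynomially many processors and time polylogarithmic in the dimension, the inverse margin and the inverse error. Suppose such a learner outputs a halfspace. Give it the uniform distribution on the positive examples $a_i$ and the negative examples $-a_i$, and ask for error below $1/(2m)$. The normal vector of its output solves our system, so P would lie in randomized NC. This argument does not cover learners that output other kinds of hypotheses.

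Finally, the constraints (4.2) depend only on $s$, and the whole circuit enters through the single constraint (4.3). This has a consequence for nonnegative rank. Let a circuit with $s$ gates reject the input $\xi$ and accept the input $\xi'$. Write out (6.9) for $\xi$, and evaluate it at the gate values of $\xi'$. Then viol equals the Hamming distance between $\xi$ and $\xi'$. The indicators $[Vy=v]$ depend only on $\xi'$, and their coefficients depend only on $\xi$. So the matrix with entries $\mathrm{dist}(\xi,\xi')-\epsilon$ has nonnegative rank $s^{O(1)}$ for $\epsilon=1-1/s$. Hrubeš [24] bounded this rank in terms of circuit size for sufficiently small $\epsilon>0$.

## A Coordinates for Local Functions

We prove fact 4.1. A linear dependence among the functions (4.1) has the form $\gamma+\sum_{\lambda\in\Lambda}\psi_\lambda(\lambda(y))=0$, where $\psi_\lambda(0)=0$. Two distinct forms in $\Lambda$ are not proportional, so they are independent random variables when $y$ is uniform. Taking the expectation conditioned on $\lambda(y)=b$ shows that $\psi_\lambda(b)$ does not depend on $b$. So every $\psi_\lambda$ vanishes, and then so does $\gamma$.

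If $V$ has $q$ forms, then

$$[Vy=v]=\frac1{(p-1)p^q}\sum_{c\in F^q}\Big(p\,[c^TVy=c^Tv]-1\Big).\tag{A.1}$$

Indeed, the equation in brackets holds for all $c$ when $Vy=v$, and for a $1/p$ fraction of them otherwise. Each indicator on the right is 0, or a function in (4.1), or $1-\sum_{b\ne0}[\lambda(y)=b]$ for some $\lambda\in\Lambda$. So the absolute values of the coefficients sum to at most $(p^2+1)/(p-1)\le2p$. ∎

## B Proof that Logarithmic Space Suffices

The reduction has to list the views of the local proofs. It never computes the nonnegative functions in those proofs, which depend on $y^*$.

A seed polynomial $R$ occupies $O(\ell\log p)=O(\log s)$ bits. Lemma 6.1 is applied only twice, so every seed and every view has a name of $O(\log s)$ bits. We loop over these names. Repeated views do no harm.

In either application of lemma 6.1, consider the linear map

$$x\mapsto\big(x_i,\ g_e[R],\ g_{e+1}[R],\ T_0\big).$$

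The column of its matrix belonging to a given monomial is found by differentiating that monomial, multiplying at most $h$ of the polynomials $R^{(j)}$, and reading off coefficients about 0 or $\zeta$. Such a product has degree less than $h\ell<p$. It can be computed in logarithmic space by evaluating it at $h\ell$ points and interpolating.

Every view in that lemma is obtained from this map by a constant number of matrix products and concatenations. The other matrices involved are $H_\rho$, the old views, the matrices of evaluation, interpolation and Taylor shift, a matrix of falling factorials, and 0/1 matrices selecting entries. All of these are computable in logarithmic space, as are the new maps $H'_{R,\rho}$ and the views of lemma 6.2.

To list $\Lambda$, we run through the at most $p^\kappa$ combinations of the forms in each view, normalize them, and keep first occurrences. Formula (A.1) then gives each entry of (4.2, 4.3) as a fraction with numerator and denominator of size $s^{O(1)}$. A value $v$ lies outside the image of $V$ exactly when the resulting vector is zero, and we omit those vectors. A constant number of logarithmic-space computations can be composed in logarithmic space, which completes the proof. ∎

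## C Proof of Corollary 7.1

Let $A$ be the $m\times d$ matrix with rows $a_i^T$ from theorem 1.1, and let $\nu=s^{-K}$.

(a) In the game $B=(A,\,-A)$, the mixed strategies of the maximizing column player produce exactly the payoff vectors $Aw$ with $\|w\|_1\le1$. The value $v$ is therefore 0 if the circuit outputs 0, and at least $\nu/\sqrt d$ if it outputs 1. Take $\epsilon=\nu/(3d)$.

(b) Add 2 to every entry of $B$ to obtain a positive matrix $B'$. By the minimax theorem, the packing program $\max\{\sum_iy_i: B'^Ty\le\mathbf 1,\ y\ge0\}$ has optimum $1/(2+v)$. The two cases differ by a factor of at least $1+\nu/(2d)$. Take $\epsilon=\nu/(10d)$.

(c) Take $\epsilon=\nu^2/(1000m^2)$. If the circuit outputs 0, every $w$ has some $a_i^Tw\le0$, so the minimum is at least $\ln2>3/5$. If it outputs 1, scale the unit vector of theorem 1.1 by $\ln(10m)/\nu$. The loss and the penalty are then each at most $1/10$, so the minimum is at most $1/5$. ∎
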